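# A Determinantal Classification Approach to Inverse Reinforcement Learning from a Deterministic Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascaded Supervised Inverse reinforcement learning (CSI) turns the score function of a classifier into some reward for which a deterministic expert is near-optimal. We ask whether a classifier can learn the reward this expert actually optimizes. That reward is modeled as a systematic part plus Gumbel noise drawn once and for all, so each state carries one label and the labels are coupled through the Bellman equation. We show that, in every finite Markov Decision Process (MDP), the probability of a policy $\pi$ is the product of a logistic weight, of $\det(I-\gamma P_\pi)$, and of a function of the column sums of $P_\pi$. Comparing policies with equal column sums gives an exact likelihood, which is logistic regression with one added log-determinant. The resulting algorithm is convex, never solves an MDP, tolerates arbitrary unknown state rewards, and has a finite-sample guarantee. On a family of highway problems, it learns the cost of changing lanes from a single policy at the minimax rate, up to a logarithm. Without the determinant it is inconsistent. We also determine which part of the reward is identifiable when state rewards are left free.

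## 1 Introduction

Inverse Reinforcement Learning (IRL) [13] looks for a reward that explains the behavior of an expert. Klein, Piot, Geist and Pietquin [8] showed that this can be done with supervised learning alone. Their CSI algorithm trains a classifier on the actions of a deterministic expert, inverts the Bellman equation on its score function, and regresses the result. The expert is near-optimal for the output, but no claim relates that output to the expert's own reward $R_E$.

Such a relation is needed as soon as the reward is to be interpreted, as in the biological and econometric uses that motivate [8]. We therefore ask: *what can a classification step learn about $R_E$ from one deterministic optimal policy, and which loss should it minimize?*

Features never capture a reward entirely, so the remainder must be modeled. Standard consistency results in IRL treat it as a shock redrawn at every time step [16,7,9]. The expert is then a stochastic softmax policy, and its actions are ordinary classification data. A deterministic expert calls for a remainder that stays in place, like a pothole that the driver knows about and the analyst does not. This changes the statistical problem. A second visit to a state brings nothing new. The expert plans around the remainder, so its value function contributes one unknown per state, as many as there are labels. The labels are also dependent, even given the value function.

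We solve this problem for a Gumbel remainder. The inverse Bellman equation of CSI, used as a change of variables, gives the law of the expert's policy (Th. 1). The value function cancels when policies with the same *inflow* are compared, and these comparisons are all that can be identified when state rewards are free (Cor. 1). For comparisons that exchange the actions of two states, the likelihood has a closed form, which defines the algorithm of Sec. 3. Its error is bounded in every finite MDP, with no mixing or concentrability assumption (Th. 2). Earlier work is discussed in Sec. 5. In Sec. 6 we show that, on highway problems with $N$ positions and $d$ features, the minimax squared error is $d/((1-\gamma)N)$ up to a factor $\log N$, and that two classifiers which are correct for softmax experts converge to the wrong reward.

## 2 Background and Notation

An MDP has finite state and action spaces $S$ and $A$, dynamics $P$, a reward $R\in\mathbb R^{S\times A}$ and a discount factor $\gamma\in(0,1)$. We write $P_{s,a}\in\mathbb R^S$ for the vector $P(\cdot|s,a)$, $e_s$ for a canonical basis vector, and $\mathbf 1$ for the all-ones vector. For a policy $\pi\in A^S$, the matrix $P_\pi$ has rows $P_{s,\pi(s)}^T$, the vector $R_\pi$ has entries $R(s,\pi(s))$, and $V_R^\pi=(I-\gamma P_\pi)^{-1}R_\pi$. The policy $\pi$ is optimal if and only if

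$$R(s,a)+\gamma P_{s,a}^TV_R^\pi\le V_R^\pi(s)\qquad\text{for all } s \text{ and all } a\ne\pi(s). \tag{1}$$

It is the only optimal policy when these inequalities are all strict [15].

We will use one fact about determinants. If every row of a real square matrix $M$ has $L_1$ norm at most 1, then $t\mapsto\det(I-tM)$ has no zero on $[0,1)$, and so

$$\det(I-M)\ge0. \tag{2}$$

The inequality is strict if all the row norms are below 1.

The expert's reward is

$$R_E=r+\xi,$$

where $r\in\mathbb R^{S\times A}$ is fixed and the $\xi(s,a)$ are independent with distribution function $F(x)=\exp(-e^{-x})$. Their density is $e^{-x}F(x)$. The scale of this noise sets the unit in which rewards are measured. The expert knows $R_E$ and follows its optimal policy $\pi_E$. The learner knows $P$ and $\gamma$ and observes $\pi_E$, for a single draw of $\xi$.

For a policy $\pi$ and a function $u\in\mathbb R^{S\times A}$, we set

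$$m_\pi=\sum_sP_{s,\pi(s)}\in\mathbb R^S,\qquad u[\pi]=\sum_su(s,\pi(s)).$$

We call $m_\pi$ the *inflow* of $\pi$. With deterministic dynamics, it counts the predecessors of each state.

## 3 The Determinantal Algorithm

The examples given to our classifier are pairs of states. A *swap* consists of two distinct states $s,t$ and two distinct pairs of actions $(a^0,b^0)$ and $(a^1,b^1)$ such that

$$P_{s,a^0}+P_{t,b^0}=P_{s,a^1}+P_{t,b^1}. \tag{3}$$

On a grid, two opposite corners of a square can be sent to the other two corners in two ways, which gives a swap. Swaps also arise when two states share their transition probabilities, or when the action is added to a coordinate of the state before the dynamics act, as an order is added to a stock.

Before looking at the expert, we fix $N\ge1$ swaps on disjoint pairs of states $(s_i,t_i)$. The *contrast* of a function $u$ on swap $i$ is

$$\partial_iu=u(s_i,a_i^1)+u(t_i,b_i^1)-u(s_i,a_i^0)-u(t_i,b_i^0).$$

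Given features $\phi:S\times A\to\mathbb R^d$, we put $x_i=\partial_i\phi$ and assume that

$$r=\theta_E^T\phi+h,\qquad\partial_ih=0\ \text{ for all } i. \tag{4}$$

The function $h$ is unknown and may be arbitrarily large. It can contain any reward on the current state, any reward on the next state, and any shaping term. In particular, the learner does not need to know where the expert is trying to go. The parameter $\theta_E$ lies in a known compact convex set $\Theta\subset\mathbb R^d$ with non-empty interior.

Swap $i$ is *active*, with label $y_i\in\{0,1\}$, if $(\pi_E(s_i),\pi_E(t_i))=(a_i^{y_i},b_i^{y_i})$. Let $J$ be the set of active swaps. For $y\in\{0,1\}^J$, let $\pi_y$ be the policy that has labels $y$ on the active swaps and agrees with $\pi_E$ elsewhere. For $p\in\mathbb R^J$, define

$$M(p)=P_{\pi_0}+\sum_{i\in J}p_i\,(e_{s_i}-e_{t_i})\big(P_{s_i,a_i^1}-P_{s_i,a_i^0}\big)^T,\qquad D(p)=\det\big(I-\gamma M(p)\big).$$

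By Eq. (3), rows $s_i$ and $t_i$ of $M(p)$ combine their label-0 and label-1 versions with weights $1-p_i$ and $p_i$. In particular $M(y)=P_{\pi_y}$. With $p_i(\theta)=1/(1+e^{-x_i^T\theta})$, the loss is

$$\mathcal L(\theta)=\sum_{i\in J}\Big(\log\big(1+e^{x_i^T\theta}\big)-y_i\,x_i^T\theta\Big)+\log D\big(p(\theta)\big). \tag{5}$$

We call the procedure Determinantal Classification for IRL (DCI).

> **Algorithm 1.** DCI algorithm
>
> ***Given*** $N$ disjoint swaps, features $\phi$, and the expert policy $\pi_E$
>
> ***Construct*** the training set $\{(x_i,y_i)\}_{i\in J}$ from the active swaps
>
> ***Train*** the classifier by finding $\hat\theta\in\operatorname{argmin}_{\theta\in\Theta}\mathcal L(\theta)$
>
> ***Output*** $\hat\theta^T\phi$, the estimate of the component $\theta_E^T\phi$ of the expert's reward

The sum in Eq. (5) is the usual logistic loss, and the effect of planning is confined to the last term. We prove below that $\mathcal L$ is convex. Evaluating it costs one determinant.

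The whole policy need not be observed. Let $C$ be the set of states the expert can reach from the states of the active swaps, these included. By Eq. (3), $C$ is closed under every $\pi_y$. Hence $M(p)$ is block triangular, and the block outside $C$ only adds a constant to $\mathcal L$. It is enough to know $\pi_E$ on the swaps and on $C$.

## 4 Analysis

In this section we compute the law of $\pi_E$, deduce what can be identified, and bound the error of DCI. The statements involve:

- the score $q_v(s,a)=r(s,a)+\gamma P_{s,a}^Tv$ associated with $v\in\mathbb R^S$, and $w_s(v)=\sum_ae^{q_v(s,a)-v(s)}$;
- the integral $\Psi_r(m)=\int_{\mathbb R^S}\exp\big((\gamma m-\mathbf 1)^Tv-\sum_sw_s(v)\big)\,dv$, which will never have to be computed;
- the space $\mathcal N$ of functions $u$ such that $u[\pi]=u[\pi']$ whenever $m_\pi=m_{\pi'}$;
- a bound $B$ such that $|x_i^T\theta|\le B$ for all $i$ and all $\theta\in\Theta$;
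- the seminorm $\|\theta\|_{J'}^2=\sum_{i\in J'}(x_i^T\theta)^2$, for $J'\subset\{1,\dots,N\}$.

**Theorem 1.** *In every finite MDP and for every $r$, the optimal policy of $R_E$ is almost surely unique, and for all $\pi\in A^S$,*

$$\Pr(\pi_E=\pi)=\det(I-\gamma P_\pi)\;e^{r[\pi]}\;\Psi_r(m_\pi),\qquad 0<\Psi_r(m_\pi)<\infty .$$

*Proof.* Fix $\pi$ and let $v=V^\pi_{R_E}$. Inverting the Bellman equation gives

$$\xi(s,\pi(s))=v(s)-q_v(s,\pi(s))\quad\text{for all } s.$$

This is an affine bijection from $v$ to $\xi_\pi$. Its Jacobian is $\det(I-\gamma P_\pi)$, which is positive by Eq. (2).

By Eq. (1), $\pi$ is optimal if and only if $\xi(s,a)\le v(s)-q_v(s,a)$ for all $s$ and all $a\ne\pi(s)$. These noise variables are independent of $v$ and have densities. Equality therefore has probability zero, which gives uniqueness.

Given $v$, each unchosen action contributes the probability $F(v(s)-q_v(s,a))$. Each chosen action contributes its density, which is the same expression multiplied by $e^{q_v(s,a)-v(s)}$. Thus

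$$\Pr(\pi_E=\pi)=\det(I-\gamma P_\pi)\int\prod_se^{q_v(s,\pi(s))-v(s)}\prod_{s,a}F\big(v(s)-q_v(s,a)\big)\,dv. \tag{6}$$

The first product is $\exp(r[\pi]+(\gamma m_\pi-\mathbf 1)^Tv)$ and the second is $\exp(-\sum_sw_s(v))$. The integral is positive because its integrand is, and finite because the left-hand side is at most 1. □

The proof gives the joint density of $\pi_E$ and its value function. Given that this value function is $v$, the probability of $\pi$ is proportional to $\det(I-\gamma P_\pi)\prod_se^{q_v(s,\pi(s))}$. The determinant is thus exactly what a softmax classifier with score $q_v$ misses by labeling states independently. With deterministic dynamics it equals $\prod_c(1-\gamma^{|c|})$, where $c$ ranges over the cycles of $\pi$, so it penalizes short cycles.

We now ask what could be learned from unlimited data if state rewards were free. Let $\mathbf Q_{r,\nu}$ be the law of $\pi_E$ when $r(s,a)$ is replaced by $r(s,a)+f(s)$, where $f\in\mathbb R^S$ is drawn from a law $\nu$, independently of $\xi$.

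**Corollary 1.** *If $\mathbf Q_{r,\nu}=\mathbf Q_{r',\nu'}$, then $r'-r\in\mathcal N$. Conversely, for every $r$ there is a finitely supported $\nu$ such that, for every small enough $u\in\mathcal N$, some $\nu'$ with the same support satisfies $\mathbf Q_{r+u,\nu'}=\mathbf Q_{r,\nu}$.*

*Proof.* The sum $f[\pi]$ does not depend on $\pi$. By Th. 1, the law of $\pi_E$ given its inflow is therefore proportional to $\det(I-\gamma P_\pi)e^{r[\pi]}$, whatever $\nu$ is. These conditional laws coincide for $r$ and $r'$ if and only if $r'-r\in\mathcal N$. This proves the first claim. For the second, it remains to match the laws of the inflow.

Let $\mathcal M$ be the finite set of inflows, and let $\mu_{r,f}\in\mathbb R^{\mathcal M}$ be the law of the inflow under $r+f$. We show that these vectors span $\mathbb R^{\mathcal M}$ as $f$ varies. Suppose that $c\in\mathbb R^{\mathcal M}$ is orthogonal to all of them, and put

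$$H(v)=\sum_\pi c(m_\pi)\det(I-\gamma P_\pi)\,e^{r[\pi]+(\gamma m_\pi-\mathbf 1)^Tv}.$$

By Th. 1, $\int H(v)\exp(-\sum_se^{f(s)}w_s(v))\,dv=0$ for all $f$, with absolute convergence. Consider the finite signed measure $H(v)e^{-\sum_sw_s(v)}dv$. Taking $f\ge0$ shows that its image under $w=(w_s)_s$ has zero Laplace transform, so this image is zero.

The map $w$ is continuous. It is also injective: $w(v)=\bar w$ means that $v(s)=\log\sum_ae^{q_v(s,a)}-\log\bar w_s$ for all $s$, which is the fixed-point equation of a $\gamma$-contraction. The measure itself therefore vanishes on every compact set, and $H=0$. Exponentials with distinct exponents are linearly independent, so $c=0$.

Choose $f_1,\dots,f_{|\mathcal M|}$ such that the $\mu_{r,f_j}$ form a basis. Let $\nu$ be uniform on the $f_j$, and let $\bar\mu$ be the average of the $\mu_{r,f_j}$. Translating a density is continuous in total variation. For small $u$, the vectors $\mu_{r+u,f_j}$ thus still form a basis, in which $\bar\mu$ still has positive coordinates. These coordinates sum to 1, since all the vectors are probability vectors, and they define $\nu'$. □

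Comparisons at equal inflow are therefore the only ones available to a method that leaves state rewards free. The next theorem shows that the simplest of them, the swaps, can be exploited from a single policy.

**Theorem 2.** *Assume Eq. (4), and let $\mathcal F$ denote the knowledge of $J$ and of the expert's actions outside the active swaps. Up to a term free of $\theta$, $\mathcal L$ is the exact negative log-likelihood of the labels given $\mathcal F$, and it is convex. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta_E\|_J^2\le\frac{128\,e^B}{1-\gamma}\Big(d\log N+2B+\log\frac1\delta\Big).$$

*Proof.* We first identify the likelihood, then bound its curvature, and finally bound the error.

*Likelihood.* The policies compatible with $\mathcal F$ are the $\pi_y$. They have the same inflow by Eq. (3), and $r[\pi_y]=r[\pi_0]+\sum_{i\in J}y_ix_i^T\theta_E$ by Eq. (4). By Th. 1, the conditional law of the labels is $\mathbf P_{\theta_E}$, where

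$$\mathbf P_\theta(y)=D(y)\exp\Big(\sum_{i\in J}y_ix_i^T\theta-\Lambda(\theta)\Big),\qquad\Lambda(\theta)=\log\sum_yD(y)\,e^{\sum_{i\in J}y_ix_i^T\theta}.$$

Although $p_i$ changes two rows of $M(p)$, it does so by a matrix of rank one. Hence $D$ is affine in each coordinate, and

$$D(p)=\sum_yD(y)\prod_{i\in J}p_i^{y_i}(1-p_i)^{1-y_i}.$$

At $p=p(\theta)$ this reads $\Lambda(\theta)=\sum_{i\in J}\log(1+e^{x_i^T\theta})+\log D(p(\theta))$. Therefore

$$\mathcal L(\theta)=\Lambda(\theta)-\sum_{i\in J}y_ix_i^T\theta=-\log\mathbf P_\theta(y)+\log D(y).$$

The Hessian of $\mathcal L$ is the covariance of $\sum_{i\in J}y_ix_i$ under $\mathbf P_\theta$, so $\mathcal L$ is convex.

*Curvature.* Negative correlations between labels could make this covariance small. To rule this out, we evaluate $D$ outside the unit cube. Let $\eta=(1-\gamma)/(2\gamma)$. For $p\in[-\eta,1+\eta]^J$, every row of $M(p)$ has $L_1$ norm at most $1+2\eta=1/\gamma$. Hence $D(p)\ge0$ by Eq. (2).

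For $\omega\in\{0,1\}^J$, let $p^\omega$ be the corner of this larger cube whose $i$-th coordinate is $-\eta$ if $\omega_i=0$ and $1+\eta$ otherwise. We have

$$0=\tfrac{1+\gamma}2(-\eta)+\tfrac{1-\gamma}2(1+\eta),\qquad1=\tfrac{1-\gamma}2(-\eta)+\tfrac{1+\gamma}2(1+\eta).$$

Interpolating in each coordinate gives

$$D(y)=\sum_\omega D(p^\omega)\prod_{i\in J}\frac{1+(-1)^{y_i+\omega_i}\gamma}{2}.$$

The coefficients $D(p^\omega)$ are non-negative. So $\mathbf P_\theta$ is a mixture, indexed by $\omega$, of laws under which the labels are independent with log-odds $x_i^T\theta\pm\log\frac{1+\gamma}{1-\gamma}$.

A Bernoulli variable with log-odds $t$ has variance at least $e^{-|t|}/4$. By the law of total variance, on $\Theta$,

$$\nabla^2\Lambda\succeq\lambda\sum_{i\in J}x_ix_i^T,\qquad\lambda=\frac{(1-\gamma)e^{-B}}8 .$$

It follows that, for every $\theta\in\Theta$,

$$\mathbf E\big[e^{(\mathcal L(\theta_E)-\mathcal L(\theta))/2}\,\big|\,\mathcal F\big]=\exp\Big(\Lambda\big(\tfrac{\theta+\theta_E}2\big)-\tfrac{\Lambda(\theta)+\Lambda(\theta_E)}2\Big)\le e^{-\frac\lambda8\|\theta-\theta_E\|_J^2}. \tag{7}$$

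*Error.* We state this step in a form that will be reused in Sec. 6. Suppose that a constant $\kappa>0$ and a possibly random set $J'$ satisfy

$$\mathbf E\exp\Big(\tfrac12\big(\mathcal L(\theta_E)-\mathcal L(\theta)\big)+\kappa\|\theta-\theta_E\|_{J'}^2\Big)\le1\quad\text{for all }\theta\in\Theta. \tag{8}$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$, the average of this exponential over $\theta$ uniform in $\Theta$ is at most $1/\delta$.

The set $\Theta'=\hat\theta+(\Theta-\hat\theta)/N$ lies in $\Theta$ and has relative volume $N^{-d}$. For $\theta\in\Theta'$ we have $|x_i^T(\theta-\hat\theta)|\le2B/N$ for all $i$. The gradient of $\mathcal L$ is a combination of the $x_i$ with coefficients in $[-1,1]$, so

$$\mathcal L(\theta)\le\mathcal L(\hat\theta)+2B\le\mathcal L(\theta_E)+2B.$$

We also have $\|\theta-\theta_E\|_{J'}^2\ge\frac12\|\hat\theta-\theta_E\|_{J'}^2-4B^2/N$. Keeping only the contribution of $\Theta'$ to the average and taking logarithms yields

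$$\|\hat\theta-\theta_E\|_{J'}^2\le\frac2\kappa\Big(d\log N+B+\log\frac1\delta\Big)+\frac{8B^2}N. \tag{9}$$

By Eq. (7), condition (8) holds with $J'=J$ and $\kappa=\lambda/8$. Since $8B^2/N\le8Be^B$, the theorem follows. □

The learner observes $J$, so Th. 2 provides a confidence region for $\theta_E$. The right-hand side involves neither $|S|$, nor $|A|$, nor the size of $h$. When the active contrasts are well spread, meaning that $\sum_{i\in J}x_ix_i^T\succeq c|J|I$ for a constant $c>0$, the Euclidean error is of order $\sqrt{d\log N/((1-\gamma)|J|)}$.

## 5 Related Work

The inverse Bellman equation applied to a score function, and the aim of doing IRL by classification, come from CSI [8]. For deterministic experts, a substantial line of theory estimates the set of all rewards compatible with the policy [13,12]. That set always contains the zero reward, and the analysis does not single out the expert's own.

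Point estimation has been developed for shocks redrawn at each step [16,7], or equivalently for entropy-regularized experts [19]. Van der Laan, Kallus and Bibaut [9] reduce this case to a classification followed by regressions. Efficient inference [10] and fast rates [17] are also available. The target of these results is the reward of a softmax model, which differs from $r$ when the shocks stay in place (Sec. 6.3). We know of no earlier finite-sample guarantee for estimating the reward from a single optimal policy with fixed shocks.

Removing nuisance parameters from a logit model by conditioning is classical [4]. Swaps resemble the degree-preserving tetrads of Graham [6]. The closest work is that of Aguirregabiria, Gu and Luo [1], who eliminate continuation values, together with persistent heterogeneity, by conditioning on statistics of choice histories. Their argument rests on logit shocks that are independent over time, and no determinant arises. Here there are no such shocks, and the value function depends on the very noise that produces the labels.

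Our expert is a perturb-and-MAP model in the sense of [14]. The Jacobian of the inverse Bellman map appears in the Bayesian sampler of Bajgar et al. [2], which pairs it with a Boltzmann likelihood. What we add is the factorization through the inflow, the closed-form conditional likelihood, and the mixture representation that controls its curvature.

Three proof devices are borrowed. The square-root likelihood ratio in Eq. (7) is standard [18]. The shrunken copy of $\Theta$ comes from [3] and was used for likelihood confidence sets in [11]. Matching mixtures to prove non-identification, as in Cor. 1, is in the spirit of [5].

## 6 Case Studies

Theorem 2 leaves open whether many swaps are active, whether the factor $1/(1-\gamma)$ is needed, and whether the determinant matters. We answer these questions on a driving problem, by proof rather than simulation.

### 6.1 Generalities

A state $(z,l)$ consists of one of $N$ positions $z$ and a lane $l\in\{0,1\}$. The action $a\in\{0,1\}$ is the next lane. The position follows an arbitrary Markov kernel $K$ that either stays put or moves along an edge of a graph of maximum degree $k$. The systematic reward is

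$$r(z,l,a)=\tfrac12\,x_z^T\theta_E\,\mathbb 1_{\{a\ne l\}}+f(z,l)+g(z,a),\qquad|r|\le r_{\max},$$

where $f$ and $g$ are unknown. At each position, the two states form a swap with contrast $x_z^T\theta_E$. Its label is 0 if both states keep their lane and 1 if both change. It is inactive if both choose the same lane.

When $K$ is invertible, the inflow determines how many states choose lane 1 at each position. Policies with equal inflow then differ only by these swaps, so the swaps cover everything that Cor. 1 allows us to identify.

We measure the error over all positions, active or not:

$$\operatorname{err}(\theta)=\frac1N\sum_z\big(x_z^T(\theta-\theta_E)\big)^2.$$

### 6.2 Two-Lane Highway

**Theorem 3.** *There is a constant $C_0$, depending only on $B$, $r_{\max}$ and $k$, such that with probability at least $1-\delta$,*

$$\operatorname{err}(\hat\theta)\le C_0\,\frac{d\log N+\log(e/\delta)}{(1-\gamma)N}.$$

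*Proof.* Let $V$ be the expert's value function and $\Delta(z)=V(z,1)-V(z,0)$. The two states at $z$ have the same transition probabilities, so

$$|\Delta(z)|\le\max_a|R_E(z,1,a)-R_E(z,0,a)|. \tag{10}$$

Let $E_z$ be the event on which:

- all noise variables at the neighbors $z'\ne z$ of $z$ lie in $[-1,1]$;
- the two noise variables for keeping the lane at $z$ are at most 0;
- the two noise variables for changing lanes at $z$ are at least $4r_{\max}+3$.

Its probability is at least some $p_0>0$ that depends only on $k$ and $r_{\max}$.

On $E_z$, each reward for changing lanes at $z$ exceeds each reward for keeping the lane at $z$ by at least $2r_{\max}+3$. By Eq. (10), $|\Delta(z')|\le2r_{\max}+2$ at the neighbors. Suppose that both states at $z$ choose lane 1. Then $\Delta(z)=R_E(z,1,1)-R_E(z,0,1)<0$. In state $(z,1)$, the advantage of action 1 over action 0 is

$$R_E(z,1,1)-R_E(z,1,0)+\gamma\sum_{z'}K(z,z')\Delta(z')\le-1,$$

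which contradicts optimality. The case of lane 0 is symmetric. So $E_z$ implies $z\in J$.

Color the positions with $\chi=k^2+1$ colors so that positions of the same color are at distance at least 3. Within one color, the events $E_z$ involve disjoint noise variables and are independent. For numbers $\tau_z\in[0,1]$, Hölder's inequality across colors gives

$$\mathbf E\,e^{-\sum_{z\in J}\tau_z}\le\prod_z\big(1-p_0(1-e^{-\chi\tau_z})\big)^{1/\chi}\le\exp\Big(-\frac{p_0}{2\chi}\sum_z\tau_z\Big).$$

Take $\tau_z=\frac\lambda8(x_z^T(\theta-\theta_E))^2$, which is at most $B^2e^{-B}/16\le1$. Together with Eq. (7), this proves condition (8) with $J'$ the set of all positions and $\kappa=p_0\lambda/(16\chi)$. The result follows from Eq. (9). □

### 6.3 Traffic Jam

We now take $K=I$, so that the positions are independent two-state MDPs. An active position contributes the factor $(1-\gamma)(1-\gamma+2\gamma p_z)$ to $D(p)$. Its label therefore has log-odds

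$$x_z^T\theta_E+\log\frac{1+\gamma}{1-\gamma}. \tag{11}$$

The argument of Th. 3, with no neighbors, shows that a position is active whenever both rewards for changing lanes exceed both rewards for keeping the lane. If $f=g=0$ and $x_z^T\theta_E\ge0$, this has probability at least $1/6$, by exchangeability of the four noise variables.

**Theorem 4.** *Let $K=I$, $N=nd$ and $\Theta=[0,1]^d$, and let each canonical basis vector of $\mathbb R^d$ be the contrast $x_z$ of $n$ positions. For every estimator $\tilde\theta$ based on the whole of $\pi_E$, there are $\theta_E\in\Theta$, $f$ and $g$ with $|r|\le12$ such that*

$$\mathbf E\operatorname{err}(\tilde\theta)\ge\frac18\min\Big\{1,\frac{6d}{(1-\gamma)N}\Big\}.$$

*Proof.* We choose $g$ so that only the labels are informative. Consider one position with contrast $t\in[0,1]$, $f=0$ and $g(z,a)=ca$. Let $\alpha(t,c)$ be the probability that it is active. This probability is continuous in $c$, and $\alpha(t,0)\ge1/6$.

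Let $W$ be the range of the four noise variables. By Eq. (10), $|\Delta(z)|\le W+\frac12$, so both states choose lane 1 when $c>2W+1$. A difference of two independent Gumbel variables is logistic, hence

$$\alpha(t,11)\le\Pr(W\ge5)\le12e^{-5}<1/6.$$

There is therefore $c(t)\in[0,11]$ with $\alpha(t,c(t))=1/6$.

Draw $c=\pm c(t)$ with a fair sign. Up to an additive constant in the reward, changing the sign exchanges the lanes. Each of the two inactive outcomes thus has probability $5/12$, whatever $t$ is. With the remaining probability $1/6$, we observe a label with log-odds $t+\log\frac{1+\gamma}{1-\gamma}$. For $t\ge0$ the variance of this label, which is its Fisher information, is at most $1-\gamma$. The Kullback–Leibler divergence between the outcomes for $t=0$ and $t=\varepsilon$ is then at most $\varepsilon^2(1-\gamma)/12$.

Take $\varepsilon^2=\min\{1,6/((1-\gamma)n)\}$. Draw $\theta_E$ uniformly from $\{0,\varepsilon\}^d$ and draw the signs independently across positions. Coordinate $j$ affects only $n$ positions, so the two laws of $\pi_E$ given its value have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $x^2+(x-\varepsilon)^2\ge\varepsilon^2/2$ for all $x$,

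$$\mathbf E(\tilde\theta_j-\theta_{E,j})^2\ge\tfrac12\cdot\tfrac{\varepsilon^2}2\cdot\big(1-\tfrac12\big)=\tfrac{\varepsilon^2}8.$$

Here $\operatorname{err}(\tilde\theta)$ is the average of the squared errors over the $d$ coordinates. Its expectation is thus at least $\varepsilon^2/8$ on average over $\theta_E$ and the signs, and hence for one choice of them. □

Integrating Th. 3 over $\delta$ and comparing with Th. 4 shows that DCI is minimax optimal on this family in $d$, $N$ and $\gamma$, up to a factor $\log N$. This holds for fixed $k$, $B\ge1$ and $r_{\max}\ge12$, and against estimators that may solve as many MDPs as they like.

The same example shows that classifiers designed for softmax experts fail. Take $d=1$, $x_z=1$ and $f=g=0$, and let $N\to\infty$.

**Conditional logit without the determinant.** By Eq. (11) and the law of large numbers, unconstrained logistic regression on the swap labels converges to $\theta_E+\log\frac{1+\gamma}{1-\gamma}$. The bias is unbounded as $\gamma\to1$. For $\gamma=0.99$, every penalty $\theta_E\in(-5.29,0)$ is reported as a bonus.

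**Softmax maximum likelihood.** By symmetry of the lanes, a soft-optimal expert with parameter $\theta$ changes lanes with log-odds $\theta/2$. Let $\theta_E=0$, and let $\alpha\ge1/6$ be the probability that a position is active. At an inactive position, exactly one of the two states changes lanes. The deterministic expert therefore changes lanes in a limiting fraction

$$\alpha\,\frac{1+\gamma}2+\frac{1-\alpha}2\ge\frac12+\frac\gamma{12}$$

of the states. The log-odds of this fraction is at least $\gamma/3$. Fitting the softmax model to the expert's action in every state thus converges to a value of at least $2\gamma/3$ instead of 0, even though the features are correct and $f$ and $g$ are known.

## 7 Conclusion

A classification step can recover part of the reward that a deterministic expert really optimizes. It should compare policies of equal inflow, and its loss should include the Jacobian of the inverse Bellman equation. The result is an exact convex likelihood that needs no planning, has a finite-sample guarantee in every finite MDP with swaps, and is nearly minimax optimal on highway problems.

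The method assumes Gumbel noise, known dynamics and exact swaps, and it leaves state rewards unestimated. It remains open whether the factor $\log N$ can be removed, and whether exchanges among more than two states admit a tractable likelihood.
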